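\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{Def}{Definition}[section]
\newtheorem{ASSUM}{Assumption}[section]
\newtheorem{Lma}{Lemma}[section]
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Sharp rates for Hessian estimation]{Sharp rates for Hessian estimation from random samples on a manifold with H\"older boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chen and Wu bounded the error of the Hessian estimator built from local PCA and quadratic fitting on a smooth manifold with boundary. We find the optimal rate on unknown $d$-dimensional manifolds whose boundary may have corners and cusps. Under a cone condition, their estimator has neither a variance term nor a boundary loss, and it is minimax optimal. At a cusp it can diverge. For every smoothness $s>2$ and every H\"older exponent of the boundary, we construct an estimator that converges uniformly over points and functions, and we prove that the exponent of this uniform rate is the best possible. At a cusp the exponent is determined by rare clusters of sample points, and it has a phase transition at $d(s-2)=s^2-2$.
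\end{abstract}
\maketitle

\section{Introduction}

High-dimensional data are often modeled as a random sample from an unknown $d$-dimensional manifold $M\subset\R^p$. Many algorithms then need the Hessian of a function that is known only at the $n$ sample points. The usual estimator projects the $\eps$-neighbors of a point $z$ onto a plane found by principal component analysis (PCA) and fits a quadratic polynomial. For smooth $M$ with smooth boundary, a positive $C^2$ density and $f\in C^{2,\kappa}$, Chen and Wu \cite[Theorem 3.1]{CW23} proved that its error at a given point is, with high probability,
\begin{equation}\label{CW}
O\big(\eps^{\min(\tau,\kappa)}\big)+O\Big(\sqrt{\tfrac{\log n}{n\eps^{d+4}}}\Big),
\end{equation}
where $\tau=\frac12$ near the boundary and $\tau=1$ elsewhere. This leaves open what the best rate is and how much the boundary really costs.

Several related results point to a faster rate when the boundary is regular. On closed $C^k$ manifolds, Aamari and Levrard \cite{AL19} estimate the second fundamental form at the rate $(\log n/n)^{(k-2)/d}$. Bounds of the same type hold for moving least squares approximations of differential operators \cite{JLYH23}, and tangent space estimation up to a smooth boundary is treated in \cite{AAL23}. Hangelbroek, Rieger and Wright \cite{HRW24} reproduce covariant derivatives on subsets of a manifold that satisfy an interior cone condition. Krieg, Novak and Sonnleitner \cite{KNS21} give optimal rates for recovering a function on a Euclidean domain from i.i.d.\ points. For kernel smoothing on closed manifolds, uniform Hessian bounds with a variance term are due to Bae and Polonik \cite{BP26}. None of these works allows cusps. Cusps appear in the work of Bertin, Klutchnikoff and Ouimet \cite{BKO23,BK26}, which concerns a different problem, the estimation of a density on a known domain.

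Our main contribution is the optimal exponent for a boundary that is only H\"older continuous, of any order $\gamma\in(0,1]$. Let $d\ge2$, and let the manifold and the function have smoothness $s>2$. We estimate the Hessian, simultaneously at all points and for all functions, with error $O((\log n/n)^{(s-2)/d_2})$, where
\[
d_2=d+\Big(\frac1\gamma-1\Big)\Big(d-1+\frac{2+\beta}{s+1}\Big),\qquad
\beta=\frac{d-1}{\max\{s(s+d)/2,\ d(s-1)+1\}}.
\]
No estimator has such a guarantee with a larger exponent, even if it knows $M$ and the density. We also obtain the optimal exponents for the value and the gradient (Theorems \ref{main} and \ref{lower}). In the setting of \cite{CW23}, and more generally for $\gamma=1$, quadratic fitting is already optimal: \eqref{CW} can be replaced by $O(\eps^\kappa)$ (Theorem \ref{quad}). This last statement uses the standard norming set method \cite{We05,HRW24}. The new ideas are needed for $\gamma<1$.

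The difficulty is that a cusp is thin, so derivatives across it are masked by the variation of the function along it. A random sample contains a few tight clusters on which that variation cancels, and these improve the rate by a power of $n$. The upper bound has to identify the most informative clusters. The lower bound has to show that no other configuration, at any combination of scales, does better.

Section 2 defines the estimators and Section 3 states the results. Section 4 shows that quadratic fitting fails at cusps and describes what remains open. The theorems are proved in the Appendix.

We use the following notation. For $s=m+\kappa$ with $m$ an integer and $\kappa\in(0,1]$, let $[g]_s$ be the $\kappa$-H\"older seminorm of $D^mg$, and let $\|g\|_s=[g]_s+\max_{k\le m}\sup|D^kg|$. Thus $s=3$ corresponds to $C^{2,1}$. The open Euclidean ball of radius $r$ about $z$ is $B_r(z)$, and $B_r^k$ is the one about $0\in\R^k$. Matrices and tensors carry the operator norm.

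\section{Jet fitting via Whitney's inequalities}

\subsection{Euclidean case}
Suppose that values $v_1,\dots,v_k$ are given at points $q_1,\dots,q_k\in\R^d$, and that derivatives are wanted at $q_0=0$. The \emph{quadratic fit} is the polynomial $\widehat P$ of degree at most two that minimizes $\sum_i(\widehat P(q_i)-v_i)^2$.

The alternative is to attach one polynomial to each point. Consider the linear program that minimizes $\Lambda$ over polynomials $P_0,\dots,P_k$ of degree at most $m$, subject to $P_i(q_i)=v_i$ for $i\ge1$ and
\begin{equation}\label{LP}
|\partial^\alpha P_i(q_i)|\le\Lambda,\qquad
|\partial^\alpha(P_i-P_l)(q_i)|\le\Lambda|q_i-q_l|^{s-|\alpha|}
\end{equation}
for $0\le i,l\le k$ and $|\alpha|\le m$. We call the polynomial $P_0$ of any minimizer a \emph{jet fit}. By Whitney's extension theorem \cite[Ch.~VI, Theorem 4]{St70}, whenever \eqref{LP} holds there is a function $\widehat F$ on $\R^d$ with $\|\widehat F\|_s\le C(d,s)\Lambda$ whose Taylor polynomial at each $q_i$ is $P_i$. Fitting data through such jets is an established technique; see \cite{FK09,FI11}. Our concern is its accuracy on a random sample.

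\subsection{Manifold case}
Write $\nabla^0f=f$. We regard the Riemannian gradient $\nabla^1f(z)$ as a vector in $\R^p$, and the Hessian $\nabla^2f(z)$ as a symmetric $p\times p$ matrix that vanishes on the normal space. Let $\Psi$ be a parametrization with $\Psi(0)=z$, and put $F=f\circ\Psi$, $J=D\Psi(0)$ and $J^+=(J^TJ)^{-1}J^T$. Then
\begin{equation}\label{formula}
\begin{split}
\nabla^0f(z)&=F(0),\qquad \nabla^1f(z)=(J^+)^TDF(0),\\
\nabla^2f(z)&=(J^+)^T\Big(D^2F(0)-\sum_{l=1}^p(\nabla^1f(z))_l\,D^2\Psi_l(0)\Big)J^+.
\end{split}
\end{equation}
Let $x_{z,1},\dots,x_{z,k_z}$ be the sample points in $B_\eps(z)$. A $p\times d$ matrix $U$ with orthonormal columns gives them the coordinates $q_i=U^T(x_{z,i}-z)$.

\begin{Def}[The estimator analyzed in \cite{CW23}]\label{defquad}
Let the columns of $U$ be $d$ leading eigenvectors of $\sum_i(x_{z,i}-z)(x_{z,i}-z)^T$. The quadratic fitting estimator is the quadratic fit $\widehat P$ to the values $f(x_{z,i})$ at the points $q_i$.
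\end{Def}

The coefficients of $\widehat P$ form the vector $(Z^TZ)^{-1}Z^T\mathbf f$ of \cite{CW23}. At a sharp cusp the bending of $M$ can exceed its width, so our second estimator also chooses the plane differently.

\begin{Def}[Jet fitting estimator]\label{defjet}
Among the unit chords $(x_{z,i}-x_{z,l})/|x_{z,i}-x_{z,l}|$, choose $d$ that span a parallelepiped of maximal volume, and let $U$ be an orthonormal basis of their span. At the points $q_i$, compute jet fits to the values $f(x_{z,i})$ and to each of the $p$ coordinates of $x_{z,i}-z$. Define $\widehat\nabla^jf(z)$, $j=0,1,2$, by using these fits in place of $F$ and $\Psi-z$ in \eqref{formula}.
\end{Def}

\section{Convergence of the Hessian estimators with sharp rates}

Fix $s=m+\kappa>2$, $\gamma\in(0,1]$, $r_*\in(0,1]$ and $L\ge1$. The model cusp is
\[
K_\gamma=\{(t,y)\in\R\times\R^{d-1}:\ 0\le t\le r_*,\ |y|\le t^{1/\gamma}/L\}.
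\]

\begin{ASSUM}\label{A1}
$M$ is a compact subset of a $d$-dimensional $C^{m,\kappa}$ submanifold $N\subset\R^p$. For each $z\in M$ there is a parametrization $\Phi_z:B^d_{2r_*}\to N$ such that $\Phi_z(0)=z$, $D\Phi_z(0)$ is an isometry, and
\[
\|\Phi_z-z\|_s\le L,\quad |D\Phi_z-D\Phi_z(0)|\le\tfrac14,\quad
M\cap B_{r_*}(z)\subset\Phi_z(B^d_{2r_*}),\quad \Phi_z(K_\gamma)\subset M.
\]
\end{ASSUM}

This holds, for suitable $r_*$ and $L$, when $M$ is a compact domain in $N$ that is locally the region above the graph of a $\gamma$-H\"older function. The case $\gamma=1$ is the interior cone condition, which covers empty, smooth and Lipschitz boundaries. We write $T_zM=T_zN$.

\begin{ASSUM}\label{A2}
The points $x_1,\dots,x_n$ are i.i.d.\ on $M$, with a measurable density $\rho$ with respect to the volume measure, and $1/L\le\rho\le L$.
\end{ASSUM}

Functions on $M$ are taken to be restrictions of functions on $\R^p$, and $\|f\|_s$ is the norm on $\R^p$. When the boundary is smooth this gives the usual space $C^{m,\kappa}(M)$. Constants $C,c,\eps_0>0$ depend only on $d,p,s,\gamma,r_*,L$ unless stated otherwise, and $n$ is sufficiently large throughout.

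\begin{Thm}[Quadratic fitting]\label{quad}
Let Assumptions \ref{A1} and \ref{A2} hold with $\gamma=1$ and $s=2+\kappa$, and let $C(\log n/n)^{1/d}\le\eps\le\eps_0$. With probability at least $1-n^{-3}$, the following holds for every $z\in M$. The quadratic fit is unique, and there is an orthonormal basis of $T_zM$ in which, for every $f$,
\[
|D^j\widehat P(0)-\nabla^jf(z)|\le C\|f\|_s\,\eps^{2+\kappa-j},\qquad j=0,1,2.
\]
\end{Thm}

For general $\gamma$ and $d\ge2$, put $\theta=1/\gamma-1$ and
\begin{gather*}
\beta=\min\Big\{\frac{2(d-1)}{s(s+d)},\ \frac{d-1}{d(s-1)+1}\Big\},\qquad
\nu_0=0,\quad\nu_1=\frac1{s+1},\quad\nu_2=\frac{2+\beta}{s+1},\\
d_*(\nu)=d+\theta(d-1+\nu),\qquad d_j=d_*(\nu_j).
\end{gather*}

\begin{Thm}[Main theorem]\label{main}
Let Assumptions \ref{A1} and \ref{A2} hold with $d\ge2$, and let $C(\log n/n)^{\gamma/d}\le\eps\le\eps_0$. With probability at least $1-n^{-3}$, the jet fitting estimator is well defined and satisfies
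\[
|\widehat\nabla^jf(z)-\nabla^jf(z)|\le C\|f\|_s\Big(\frac{\log n}{n}\Big)^{(s-j)/d_j},\qquad j=0,1,2,
\]
for every $z\in M$ and every $f$.
\end{Thm}

The bound does not involve $\eps$. With $\eps=1/\log n$, for example, the estimator needs no knowledge of $\gamma$, $r_*$, $L$ or the location of the boundary.

For $\gamma<1$ and $d\ge2$, call $z\in M$ a \emph{cusp point} if $M\cap B_{r_*}(z)\subset\Phi_z(\{|y|\le L|t|^{1/\gamma}\})$. An example is the origin in $\{0\le t\le1,\ |y|\le t^{1/\gamma}\}$.

\begin{Thm}[Lower bounds]\label{lower}
Let Assumptions \ref{A1} and \ref{A2} hold and let $j\in\{0,1,2\}$. Let $\widetilde\nabla^jf$ be any estimator based on $(x_i,f(x_i))_{i\le n}$. It may depend on $M$ and $\rho$.
\begin{enumerate}
\item[(i)] For each large $n$ there is a nonrandom $f$ with $\|f\|_s\le1$ such that, with probability at least $1/3$,
\[
\sup_{z\in M}|\widetilde\nabla^jf(z)-\nabla^jf(z)|\ge c\,(\log n/n)^{(s-j)/d}.
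\]
\item[(ii)] If $z$ is a cusp point and $\alpha>(s-j)/d_j$, then with probability tending to one,
\[
\sup_{\|f\|_s\le1}|\widetilde\nabla^jf(z)-\nabla^jf(z)|\ge n^{-\alpha}.
\]
\end{enumerate}
\end{Thm}

The proofs are in Appendices \ref{appquad}, \ref{appmain} and \ref{applower}. For $\gamma=1$ we have $d_j=d$, so by (i) Theorem \ref{main}, and Theorem \ref{quad} with the smallest admissible $\eps$, are optimal up to constants. For $\gamma<1$, (ii) shows that all three exponents in Theorem \ref{main} are optimal.

To compare with \cite{CW23}, take a smooth surface with boundary and $f\in C^{2,1}$. The best choice of $\eps$ in \eqref{CW} gives $(\log n/n)^{1/14}$ near the boundary. Theorem \ref{quad} gives $(\log n/n)^{1/2}$ for the same estimator, uniformly in $z$ and $f$, and without continuity of the density. If the surface has a cusp $|y|\le t^2$, that estimator can diverge (Proposition \ref{fail}), while the optimal exponents for the value, the gradient and the Hessian are $1$, $8/13$ and $15/53$.

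We outline the proof of Theorem \ref{main}. By Whitney's theorem, it suffices to bound the derivatives of a function $g$ with $[g]_s\le1$ that vanishes on the sample. After dilation, the part of the cusp at distance $h$ from the tip contains a cylinder of length $1$ and radius $\eta\asymp h^\theta$, on which
\[
g(t,\eta u)=g_0(t)+\eta\,g_1(t)\cdot u+\eta^2g_2(t)[u]+\cdots.
\]
The question is how many points the cylinder must contain before $g_2$ is forced to be bounded. Polynomial reproduction gives this with about $\eta^{-2/s}$ points. We need only about $\eta^{-\nu_2}$. First, close pairs of points bound $g_1$. Then $g_2$ is read off from clusters of $m+d$ points if $d(s-2)\le s^2-2$, and from nearly collinear triples otherwise. For the lower bound, we show that with slightly fewer points one can choose $g_1$ and $g_0$ so as to cancel the term $\eta^2u_1^2$ at every sample point.

\section{Discussion of related questions}

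The change of estimator in Theorem \ref{main} is necessary. The next result shows that quadratic fitting is inconsistent when $\gamma\le2/s$. A related blow-up of local polynomial weights occurs in density estimation \cite{BK26}.

\begin{Prop}\label{fail}
Let $d\ge2$, $\gamma<1$ and $s=2+\kappa$. Sample uniformly from the flat set $M=\{0\le t\le1,\ |y|\le t^{1/\gamma}\}$, and let $f=t^s$ on $M$, so that $\nabla^2f(0)=0$. If $\eps\to0$ and $n\eps^{1+(d-1)/\gamma}\to\infty$, then the quadratic fit at $z=0$ satisfies $|D^2\widehat P(0)|\ge c\,\eps^{s-2/\gamma}$ with probability tending to one.
\end{Prop}

\begin{proof}
PCA returns the plane of $M$. In the variables $\xi=t/\eps$, $u=y/\eps^{1/\gamma}$, the neighbors are uniform on sets that exhaust $M$ up to a null set, and their number tends to infinity. By the law of large numbers, $\eps^{-s}\widehat P$ converges in probability to the $L^2(M)$ projection of $\xi^s$ onto quadratic polynomials in $(\xi,u)$. By symmetry this projection is $P_*(\xi)+c_*|u|^2$.

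If $c_*=0$, then $\xi^s-P_*(\xi)$ is orthogonal to $1,\xi,\xi^2,\xi^{2/\gamma}$ for the weight $\xi^{(d-1)/\gamma}$ on $[0,1]$. This is impossible, because the Cauchy matrix with entries $(a+b+1+(d-1)/\gamma)^{-1}$, $a\in\{0,1,2,s\}$, $b\in\{0,1,2,2/\gamma\}$, is invertible. So $c_*\ne0$, and returning to the variable $y$ proves the claim.
\end{proof}

At a cusp, two questions remain open. First, our upper and lower bounds differ by a factor $n^{o(1)}$. Second, the function constructed for Theorem \ref{lower}(ii) depends on the sample. That bound therefore concerns guarantees that hold for all $f$ on one point cloud, as in Theorem \ref{main}. Such guarantees are needed when $f$ is itself computed from the cloud, as in Hessian eigenmaps \cite{DG03}. We do not determine the optimal exponent at a cusp for a single function fixed before sampling. The two error criteria are compared in \cite{KNS21}. For $\gamma=1$ they give the same rate, by Theorem \ref{lower}(i).

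As in \cite{CW23}, the observations are noiseless. The use of tight clusters depends on this.

\section{Conclusion}

A Lipschitz boundary and a discontinuous density do not slow the estimation of the Hessian, and quadratic fitting attains the minimax rate on $C^{2,\kappa}$. A cusp does slow it. The dimension $d$ in the uniform rate is then replaced by $d_2$, and jet fitting attains this exponent without knowing the manifold or its boundary.

\appendix

\section{The Hessian in graph coordinates}\label{appgeo}

Formula \eqref{formula} is the expression $F_{ab}-\Gamma_{ab}^kF_k$ for the Hessian, combined with $\Gamma^k_{ab}F_k=\langle\partial_a\partial_b\Psi,\nabla^1f\rangle$. For a parametrization with $\|\Psi-z\|_s\le C$ and $|J^+|\le C$, it gives
\begin{equation}\label{equiv}
c\sum_{i\le j}|D^iF(0)|\le\sum_{i\le j}|\nabla^if(z)|\le C\sum_{i\le j}|D^iF(0)|,\qquad j\le2.
\end{equation}
Applied at two points of the chart $\Phi_z$, it gives
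\begin{equation}\label{holder}
|\nabla^jf(z)-\nabla^jf(z')|\le C\|f\|_s|z-z'|^\kappa\qquad(z,z'\in M,\ |z-z'|<r_*).
\end{equation}

Let the columns of $E$ be an orthonormal basis of $T_zM$. Write
\[
\angle(U)=|(I-UU^T)E|=|(I-EE^T)U|
\]
for the sine of the largest principal angle between $T_zM$ and the span of $U$. If $\angle(U)\le\frac14$, the singular values of $U^TD\Phi_z(0)$ are at least $\frac34$. Hence $\chi=U^T(\Phi_z-z)$ satisfies $|\chi(a)-\chi(b)|\ge|a-b|/2$, and its image contains $B^d_{r_*}$. By the inverse function theorem, the \emph{graph parametrization} $\Psi=\Phi_z\circ\chi^{-1}$ on $B^d_{r_*}$ satisfies
\begin{equation}\label{graph}
\|\Psi-z\|_s\le C,\quad U^T(\Psi(q)-z)=q,\quad x=\Psi(U^T(x-z))\ \text{ for }x\in M\cap B_{r_*}(z).
\end{equation}
When $U=E$, we have $J=E$ and $D^2\Psi(0)$ is normal. In that case $D^jF(0)$ is $\nabla^jf(z)$ written in the basis $E$.

Assumption \ref{A1} also gives $cr^{1+(d-1)/\gamma}\le{\rm vol}(M\cap B_r(z))\le Cr^d$ for $r\le r_*$. Since ${\rm vol}(M)\le L$, the set $M$ has an $r$-net with at most $Cr^{-d/\gamma}$ points.

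\section{Proof of the quadratic fitting theorem}\label{appquad}

Fix points $a_l\in K_1\cap B^d_{1/4}$ that are unisolvent for quadratic polynomials. There are $\delta\in(0,\frac12)$ and $c>0$ such that every quadratic $P$ satisfies $|P|\ge c\sup_{B_1^d}|P|$ throughout one of the balls $B_{2\delta}(a_l)$. Apply Chernoff's inequality to balls centered on a $\delta\eps/2$-net of $M$. With probability at least $1-n^{-3}$, for all $x\in M$, the ball $B_{\delta\eps}(x)$ contains at least $cn\eps^d$ sample points and $B_\eps(x)$ contains at most $Cn\eps^d$. The rest of the proof is deterministic.

Take $E=D\Phi_z(0)$ and write $x_{z,i}-z=E\tilde q_i+\mathbf n_i$, with $\mathbf n_i$ normal to $T_zM$. Then $|\mathbf n_i|\le C\eps^2$. The sample points within $\delta\eps$ of $\Phi_z(\eps a_l)\in M$ are neighbors of $z$, and they satisfy $|\tilde q_i/\eps-a_l|\le\delta+C\eps<2\delta$. Hence, for every quadratic $P$,
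\begin{equation}\label{norming}
\frac1{k_z}\sum_iP(\tilde q_i/\eps)^2\ge c\sup_{B_1^d}P^2.
\end{equation}
This inequality is unaffected by an orthogonal change of the basis $E$.

The PCA plane minimizes the mean squared distance to the vectors $x_{z,i}-z$, and $T_zM$ achieves $C\eps^4$. So $k_z^{-1}\sum_i|(I-UU^T)E\tilde q_i|^2\le C\eps^4$. By \eqref{norming} for linear functions, $\angle(U)\le C\eps$.

Using the polar decomposition, choose $E$ so that $U^TE$ is symmetric and positive definite. Its eigenvalues are the cosines of the principal angles, so $|U^TE-I|\le C\eps^2$. Therefore
\[
|q_i-\tilde q_i|\le|U^TE-I|\,|\tilde q_i|+\angle(U)|\mathbf n_i|\le C\eps^3.
\]
For small $\eps_0$, \eqref{norming} thus holds with $q_i$ in place of $\tilde q_i$, and the fit is unique.

Let $P$ be the quadratic Taylor polynomial of $f$ in the graph parametrization over $E$. Then
\[
|f(x_{z,i})-P(q_i)|\le C\|f\|_s(\eps^s+\eps^3)\le C\|f\|_s\eps^s.
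\]
As in the reduction trick of \cite{CW23}, $\widehat P-P$ is the quadratic fit to these residuals. Least squares is an orthogonal projection, so $k_z^{-1}\sum_i(\widehat P-P)(q_i)^2\le C\|f\|_s^2\eps^{2s}$. Now \eqref{norming} gives $\sup_{B^d_\eps}|\widehat P-P|\le C\|f\|_s\eps^s$, and hence $|D^j(\widehat P-P)(0)|\le C\|f\|_s\eps^{s-j}$. \qed

\section{Proof of the main theorem}\label{appmain}

\subsection{Step 1: Technical lemmas}
We use the following form of the Landau--Kolmogorov inequality. If $I\subset I'$ are intervals with $|I|=h$ and $|I'|\le2h$, then
\begin{equation}\label{LK}
\sup_{I'}|\phi^{(i)}|\le C_r\big(h^{-i}\sup_I|\phi|+h^{r-i}[\phi]_r\big),\qquad0\le i<r.
\end{equation}
It follows by comparing $\phi$ with a Taylor polynomial and using the equivalence of norms on polynomials.

The next lemma collects the scales used for the Hessian in both the upper and the lower bound.

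\begin{Lma}\label{scales}
For $0<\eta\le1$ put
\[
\ell_0=\eta^{\nu_2},\quad \ell_1=\eta^{(1+\beta)/s},\quad \ell=\eta^{2/s},\quad \lambda=\ell/\ell_0,\quad\sigma=\eta/\ell_1^{s-1}.
\]
Then $\eta\le\ell\le\ell_0\le\ell_1\le1$, and
\[
\ell_0^{s+1}=\eta\ell_1^s,\qquad \ell\,\ell_1^{s-2}\le\eta,\qquad
\max(\lambda,\sigma)^{d-1}=\eta^\beta=\ell_0/\lambda^s.
\]
\end{Lma}

\begin{proof}
Directly, $\ell_0^{s+1}=\eta^{2+\beta}=\eta\ell_1^s$, $\ell\ell_1^{s-2}=\eta^{1+(s-2)\beta/s}$ and $\ell_0/\lambda^s=\eta^\beta$. The exponents of $\eta$ in $\lambda^{d-1}$ and $\sigma^{d-1}$ are
\[
\frac{(d-1)(2-s\beta)}{s(s+1)}\qquad\text{and}\qquad\frac{(d-1)(1-(s-1)\beta)}{s}.
\]
The first is at least $\beta$ exactly when $\beta\le\frac{2(d-1)}{s(s+d)}$, and the second exactly when $\beta\le\frac{d-1}{d(s-1)+1}$. By the definition of $\beta$ both hold, one of them with equality. In particular $\lambda\le1$. Finally, $\ell\ge\eta$ and $(\ell_1/\ell_0)^s=\ell_0/\eta\ge1$.
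\end{proof}

Let $Q_\eta=[0,1]\times B^{d-1}_\eta$, $\nu\in[0,1]$, $\ell_0=\eta^\nu$ and $R\in\mathbb N$. In Steps 1 and 2, $\Pi$ is a homogeneous Poisson process on $Q_\eta$ whose mean number of points is at least $R/\ell_0$. A \emph{cell} of length $l$ is a set $[t_0,t_0+l]\times B_\eta^{d-1}$. We identify it with $Q_1$ through $\xi=(t-t_0)/l$, $u=y/\eta$. A \emph{pattern} is a measurable set $S\subset Q_1^k$. It \emph{occurs} in a cell if some $k$ points of $\Pi$ in that cell form a tuple in $S$.

\begin{Lma}\label{pattern}
Let $1/\delta$ be an integer, let $l\le\min(\delta,\ell_0)$, and suppose that $(l/\ell_0)^k|S|\ge c_0l$. With probability at least $1-Ce^{-cR}$, each interval $[i\delta,(i+1)\delta]\subset[0,1]$ contains a cell of length $l$ in which $S$ occurs. Here $C$ and $c$ depend on $d,k,\delta,c_0$.
\end{Lma}

\begin{proof}
The process $\Pi$ contains $R$ independent Poisson processes of mean $1/\ell_0$. For each of them, the probability of having exactly $k$ points in a given cell, forming a tuple in $S$, is at least $e^{-1}(l/\ell_0)^k|S|/(k!\,|Q_1|^k)\ge cl$. Each interval contains at least $\delta/(2l)$ nonoverlapping cells, and all these trials are independent.
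\end{proof}

\subsection{Step 2: Functions with random zeros in a thin cylinder}
For $g$ on $Q_\eta$, put $g_k(t)=D_y^kg(t,0)/k!$ and $G_k=\sup_{[0,1]}|g_k|$. We write $g_2(t)[u]$ for the value of the quadratic form $g_2(t)$ at $u$.

\begin{Prop}\label{cyl}
Outside an event of probability at most $C\eta^{-1}e^{-cR}$, every $g\in C^{m,\kappa}(Q_\eta)$ that vanishes on $\Pi$ has the following properties.
\begin{enumerate}
\item[(a)] $\sup|g_k^{(i)}|\le C[g]_s\,\ell_0^{s-i}\eta^{-k}$ for $i+k\le m$.
\item[(b)] If $\nu=\nu_j$ with $j\in\{0,1,2\}$, then
$G_j\le C\big([g]_s+\sum_{k=j+1}^m\eta^{k-j}G_k\big)$.
\end{enumerate}
\end{Prop}

\begin{proof}[Proof of (a)]
Choose $\delta_0$ so small that every polynomial of degree at most $m$ attains at least half of its supremum norm over $Q_1$ on any $\delta_0$-dense subset of $Q_1$. Cover $Q_\eta$ by at most $2/\ell_0$ cells of length $\ell_0$. With the stated probability, $\Pi$ is $\delta_0$-dense in each of them, in the coordinates $(\xi,u)$.

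Let $P$ be the Taylor polynomial of $g$ of degree $m$ at a point $(t,0)$ of such a cell. Since $\eta\le\ell_0$, we have $|P|\le C[g]_s\ell_0^s$ at the points of $\Pi$ in the cell. So all derivatives of $P$ with respect to $(\xi,u)$ are at most $C[g]_s\ell_0^s$ on $Q_1$. This proves (a), and also (b) for $j=0$.
\end{proof}

In the remaining two cases, normalize $g$ so that the bracket in (b) is at most $1$. Let $\delta$ be the reciprocal of a large integer, to be fixed at the end, and let $v$ range over a finite $\delta$-net of the unit sphere of $\R^{d-1}$. The constants in the inequalities for $g$ do not depend on $\delta$. Those in the probabilities may.

\begin{proof}[Proof of (b) for $j=1$]
Here $\ell_0^{s+1}=\eta$. Taylor's formula in $y$ gives $|g_0(t)+\eta g_1(t)\cdot u|\le C\eta$ at the points of $\Pi$. Apply Lemma \ref{pattern} with $l=\delta\ell_0^2$ to the pattern of pairs with $|u-v|\le\delta$ and $|u'|\le\delta$. The lemma applies because $(l/\ell_0)^2=\delta l$.

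For such a pair, (a) gives $|g_0(t)-g_0(t')|\le C\ell_0^2\ell_0^{s-1}=C\eta$. Subtracting the two Taylor inequalities, we get $|g_1(t)\cdot v|\le C+2\delta G_1$. Such a $t$ exists for every $v$ in each of the intervals of length $\delta$. By \eqref{LK}, $\sup|g_1'|\le C(1+G_1)$. Hence $G_1\le C+C\delta G_1$, and we fix $\delta$ with $C\delta\le\frac12$.
\end{proof}

\begin{proof}[Proof of (b) for $j=2$]
Use the scales of Lemma \ref{scales}, and put $\Gamma=1+G_2$. We may assume $\max(\lambda,\sigma)\le\delta$. Otherwise $\eta$ is bounded below in terms of $\delta$, and (a) gives the claim. In particular $\ell\le\delta$.

Cover $Q_\eta$ by at most $2/\ell_1$ cells of length $\ell_1$. Dilation by $1/\ell_1$ turns each of them into $Q_{\eta/\ell_1}$, with a mean number of points at least $R\ell_1/\ell_0=R(\eta/\ell_1)^{-\nu_1}$. So the case $j=1$ applies to all of them, with total failure probability at most $C\eta^{-1}e^{-cR}$. Scaling back gives
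\[
G_1\le C\Big(\ell_1^{s-1}+\sum_{k\ge2}\eta^{k-1}G_k\Big)\le C(\ell_1^{s-1}+\eta\Gamma).
\]
By \eqref{LK} with $h=\ell_1$, $\sup|g_1'|\le C(\ell_1^{s-2}+\eta\Gamma/\ell_1)$. Lemma \ref{scales} now yields
\begin{equation}\label{g1}
\sigma G_1+\ell\sup|g_1'|\le C\eta(1+\delta\Gamma).
\end{equation}
Also $|g_2(t)-g_2(t')|\le C(1+\delta\Gamma)$ for $|t-t'|\le\delta$. This follows from $[g]_s\le1$ if $m=2$, and from \eqref{LK} if $m\ge3$. Therefore, at the points of $\Pi$ in a cell of length at most $\ell$ starting at $t_0$, Taylor's formula gives
\begin{equation}\label{frozen}
\big|g_0(t)+\eta\,g_1(t_0)\cdot u+\eta^2g_2(t_0)[u]\big|\le C\eta^2(1+\delta\Gamma).
\end{equation}
We will find, for every $v$ and in each of the intervals of length $\delta$, a point $t_0$ with
\begin{equation}\label{goal}
|g_2(t_0)[v]|\le C(1+\delta\Gamma).
\end{equation}
This implies $\Gamma\le C+C\delta\Gamma$, and a small $\delta$ finishes the proof.

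\emph{Case 1: $\sigma\ge\lambda$.} Then $\lambda^s\sigma^{d-1}=\ell_0$. Take $l=\ell_0\lambda^{s/2}\le\ell$. Consider triples $w_i=(\xi_i,u_i)$, $i=0,1,2$, with $w_1$ within $\delta$ of $(0,-v)$, with $w_2$ within $\delta$ of $(1,v)$, and with
\[
\xi_0=(1-\vartheta)\xi_1+\vartheta\xi_2,\qquad|\vartheta-\tfrac12|\le\delta,\qquad
|u_0-(1-\vartheta)u_1-\vartheta u_2|\le\sigma.
\]
This pattern has measure at least $c_\delta\sigma^{d-1}$, and $(l/\ell_0)^3\sigma^{d-1}=l$. So Lemma \ref{pattern} applies. Let $\mathcal L\phi=\phi(w_0)-(1-\vartheta)\phi(w_1)-\vartheta\phi(w_2)$. By (a),
\[
|\mathcal Lg_0|\le l^2\sup|g_0''|\le Cl^2\ell_0^{s-2}=C\eta^2.
\]
Moreover $|\mathcal L(g_1(t_0)\cdot u)|\le\sigma G_1$ and $\mathcal L(g_2(t_0)[u])=-g_2(t_0)[v]+O(\delta\Gamma)$. Applying $\mathcal L$ to \eqref{frozen} and using \eqref{g1} proves \eqref{goal}.

\emph{Case 2: $\lambda\ge\sigma$.} Then $\lambda^{s+d-1}=\ell_0$. Take $l=\ell$ and $k=m+d-1$, and let
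\[
\mathcal P=\{P(\xi)+a\cdot u:\ \deg P\le m-1,\ a\in\R^{d-1}\},
\]
a space of dimension $k$. We define a reference configuration in the interior of $Q_1$. For $0\le i\le m+1$ let $w_i^*=(\xi_i^*,(\xi_i^*)^mv)$, where $\xi_i^*=\frac{i+1}{m+3}$. Let $w^*_{m+2},\dots,w^*_k$ be the $d-2$ points $(\frac12,\frac12v')$, where $v'$ runs through an orthonormal basis of $v^\perp$.

On the curve $u=\xi^mv$, an element of $\mathcal P$ equals $P(\xi)+(a\cdot v)\xi^m$. So its values at $w_1^*,\dots,w^*_{m+1}$ determine $P$ and $a\cdot v$, and its values at the last $d-2$ points determine the rest of $a$. For $(w_0,\dots,w_k)$ near the reference configuration we may therefore define
\[
\mathcal L\phi=\phi(w_0)-(\mathcal I\phi)(w_0),
\]
where $\mathcal I\phi\in\mathcal P$ interpolates $\phi$ at $w_1,\dots,w_k$. The functional $\mathcal L$ annihilates $\mathcal P$. It is a combination of the values $\phi(w_i)$ whose weights depend smoothly on the configuration.

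At the reference configuration, $\mathcal L\phi$ is the error at $\xi_0^*$ of the Lagrange interpolation of $\phi(\xi,\xi^mv)$ at $\xi^*_1,\dots,\xi^*_{m+1}$. This has two consequences there. First, $\mathcal L(g_2(t_0)[u])=c_m\,g_2(t_0)[v]$ with $c_m\ne0$, since the $(m+1)$st derivative of $\xi^{2m}$ is positive on $(0,1)$. Second, $\mathcal L(\xi^m)=0$, and the derivative of $\mathcal L(\xi^m)$ with respect to $u_0$ in the direction $v$ is $-1$.

Let $S$ consist of the configurations within $\delta$ of the reference one that satisfy $|\mathcal L(\xi^m)|\le\lambda^\kappa$. By the implicit function theorem, $|S|\ge c_\delta\lambda^\kappa$. Since $(l/\ell_0)^{k+1}\lambda^\kappa=\lambda^{s+d}=l$, Lemma \ref{pattern} applies. On this pattern, Taylor's formula and (a) give
\[
|\mathcal Lg_0|\le C\big(\ell^m\lambda^\kappa\sup|g_0^{(m)}|+\ell^s\big)\le C\ell^s=C\eta^2.
\]
Moreover $\mathcal L(g_1(t_0)\cdot u)=0$ and $\mathcal L(g_2(t_0)[u])=c_mg_2(t_0)[v]+O(\delta\Gamma)$. Applying $\mathcal L$ to \eqref{frozen} proves \eqref{goal}.
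\end{proof}

\subsection{Step 3: From cylinders to the manifold}
Put $h(\nu)=(C_1\log n/n)^{1/d_*(\nu)}$, with $C_1$ large, and $h_j=h(\nu_j)$. The function $h(\nu)$ is nondecreasing and $d_*(1)=d/\gamma$. We choose the constant in the hypothesis on $\eps$ so that $h(1)\le\eps/8$.

\begin{Prop}\label{zeros}
With probability at least $1-n^{-3}$, the following hold for every $z\in M$.
\begin{enumerate}
\item[(i)] If $\varphi$ vanishes at the sample points in $B_\eps(z)$, then $|\nabla^j\varphi(z)|\le C\|\varphi\|_sh_j^{s-j}$ for $j=0,1,2$.
\item[(ii)] Some $d$ unit chords between sample points in $B_\eps(z)$ span a volume of at least $\frac12$.
\end{enumerate}
\end{Prop}

\begin{proof}
By \eqref{holder}, it suffices to prove this with $\eps/2$ in place of $\eps$ at the points of an $n^{-s/\kappa}$-net of $M$. The net has polynomial size. Fix a point $z$ of it.

Except with probability $e^{-cn}$, a Poisson variable of mean $n/2$ is at most $n$, so we may assume that the sample contains a Poisson process of intensity $n\rho/2$. Pulling back by $\Phi_z$ and thinning, we obtain a homogeneous Poisson process of intensity $cn$ on $K_\gamma$.

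For $h=h(\nu)$, the cylinder $[h,2h]\times B^{d-1}_{h^{1/\gamma}/L}$ lies in $K_\gamma$, and $\Phi_z$ maps it into $B_{\eps/2}(z)$. It is a translate of $hQ_\eta$ with $\eta=h^\theta/L$. Its mean number of points is at least
\[
cnh^d\eta^{d-1}\ge cnh^{d_*(\nu)}\eta^{-\nu}=cC_1(\log n)\,\eta^{-\nu}.
\]
So Proposition \ref{cyl} applies to it with $R=\lfloor cC_1\log n\rfloor$, for the exponent $\nu$ and for any smaller one. We use it a bounded number of times. For large $C_1$, the failure probabilities sum over the net to at most $n^{-3}$.

Let $\|\varphi\|_s\le1$ and $g=\varphi\circ\Phi_z$. On each cylinder we apply Proposition \ref{cyl} to $h^{-s}g(h+ht,hy)$, whose seminorm $[\,\cdot\,]_s$ is at most $C$. For $k\le m$ put $H_k=h(k/s)$. Part (a) with $\nu=k/s$ gives $|D_y^kg(t,0)|\le CH_k^{s-k}$ on $[H_k,2H_k]$. By \eqref{LK} the same bound holds on $[0,2H_k]$.

Now take $h=h_j$, and let $G_k$ refer to the rescaled function at this scale. By Lemma \ref{scales} and the definitions, $j/(s+1)\le\nu_j\le j/s$. So for $k>j$ we have $h\le H_k$ and $G_k\le C(H_k/h)^{s-k}$. Here
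\[
H_k/h=h^{-\theta(k/s-\nu_j)/d_*(k/s)},
\]
and
\[
(s-k)(k/s-\nu_j)\le k-\frac{sj}{s+1}\le k-j+1\le(k-j)\,d_*(k/s),
\]
because $d_*\ge d\ge2$. Hence $\eta^{k-j}G_k\le C$ for all $k>j$.

Part (b) gives $G_j\le C$. Applying it again with $j-1,\dots,0$ gives $G_k\le C$ for all $k\le j$. By \eqref{LK}, the functions $g_k$, $k\le j$, of the rescaled function and their derivatives are bounded on $[-1,1]$, and $t=-1$ corresponds to the tip. Thus $|D^ig(0)|\le Ch_j^{s-i}$ for $i\le j$, and \eqref{equiv} proves (i).

For (ii), take $\nu=1$. The cells in the proof of Proposition \ref{cyl}(a) are then similar to $Q_1$, and the points are $\delta_0$-dense in them. So there are $d$ chords whose directions are within $C\delta_0$ of the coordinate axes. The directions of their images under $\Phi_z$ are within $C(\delta_0+\eps)$ of an orthonormal system. Taking $\delta_0$ and $\eps_0$ small proves (ii).
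\end{proof}

\subsection{Step 4: End of the proof of Theorem \ref{main}}
Work on the event of Proposition \ref{zeros}. Every unit chord between neighbors of $z$ lies within $C\eps$ of $T_zM$, because $|D\Phi_z-D\Phi_z(0)|\le C\eps$ on $B^d_{2\eps}$. The chords chosen in Definition \ref{defjet} span a volume of at least $\frac12$, so their matrix has smallest singular value at least $c$. Hence $\angle(U)\le C\eps\le\frac14$, and the graph parametrization \eqref{graph} exists.

Let $\phi$ be either $f$ or a coordinate of $x-z$, cut off smoothly outside $B_1(z)$. The Taylor polynomials of $\phi\circ\Psi$ at the points $q_i$ satisfy \eqref{LP} with $\Lambda\le C\|\phi\|_s$. So the program has a minimizer with this bound. Let $\widehat F$ be its Whitney extension. The function
\[
\varphi(x)=\phi(x)-\widehat F(U^T(x-z))
\]
vanishes at all neighbors of $z$, satisfies $\|\varphi\|_s\le C\|\phi\|_s$, and has $\varphi\circ\Psi=\phi\circ\Psi-\widehat F$. The numbers $h_j^{s-j}$ increase with $j$. So Proposition \ref{zeros}(i) and \eqref{equiv} give
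\[
|D^j(\phi\circ\Psi)(0)-D^jP_0(0)|\le C\|\phi\|_sh_j^{s-j},\qquad j=0,1,2.
\]
Since $U^TJ=I$, the singular values of $J$ are at least $1$, and those of its estimate are at least $\frac12$. On this range, formula \eqref{formula} for $\nabla^jf(z)$ is linear in the derivatives of $F$ and locally Lipschitz in those of $\Psi$. It involves only derivatives of order at most $j$. The theorem follows. \qed

\section{Proof of the lower bounds}\label{applower}

Fix an even smooth function $\omega:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$.

\subsection{Proof of Theorem \ref{lower}(i)}
This is the usual empty ball argument; compare \cite{KNS21}. Let $h=c_1(\log n/n)^{1/d}$. Since $K_\gamma$ contains a ball, $M$ contains at least $ch^{-d}$ points $z_i$ at mutual distances at least $5h$. Choose unit vectors $e_i\in T_{z_i}M$ and put
\[
\psi_i(x)=h^s\omega(|w|)\,(1+\langle w,e_i\rangle+|w|^2),\qquad w=(x-z_i)/h.
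\]
Then $|\nabla^j\psi_i(z_i)|\ge h^{s-j}$. With independent random signs, $f=c\sum_i\pm\psi_i$ has $\|f\|_s\le1$.

For small $c_1$, the support of each $\psi_i$ misses the sample with probability at least $n^{-1/2}$. These events are pairwise negatively correlated, so by Chebyshev's inequality one of them occurs with probability tending to one. The corresponding sign is independent of the data. Conditionally, the error at that $z_i$ is at least $ch^{s-j}$ with probability at least $\frac12$. Averaging over the signs gives a nonrandom $f$. \qed

\medskip
Part (ii) rests on the following converse to Proposition \ref{cyl}. From here on, constants may depend on $\delta$.

\begin{Prop}\label{fool}
Fix $j\in\{0,1,2\}$ and $\delta\in(0,1)$, and put $\ell_0=\eta^{\nu_j}$. Let $\mathcal X$ be a random finite set of points $w=(t,u)$ with $|t|\le1$, $|u|\le1$. Suppose that, for all $k$ and all measurable $\phi\ge0$,
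\begin{equation}\label{moment}
\mathbb E\sum_{w_1,\dots,w_k\in\mathcal X\ \rm distinct}\phi(w_1,\dots,w_k)\le(\eta^\delta/\ell_0)^k\int\phi.
\end{equation}
Then, with probability tending to one as $\eta\to0$, there is a function $g$ supported in $\{|t|\le1,\ |y|\le1\}$ such that $\|g\|_s\le C$, $\partial_{y_1}^jg(0)=j!$, and $g(t,\eta u)=0$ for all $(t,u)\in\mathcal X$.
\end{Prop}

For $j=0$ the set $\mathcal X$ is empty with probability $1-O(\eta^\delta)$, and a bump function suffices. Steps 1--3 treat $j=1,2$.

\subsection{Step 1: Interpolation along the axis}
The $t$-coordinates of $\mathcal X$ are almost surely distinct. Split them into \emph{clusters} at the gaps longer than $\ell_0$, and let $K=\lceil4/\delta\rceil$. By \eqref{moment}, the probability that some cluster has more than $K$ points is at most $C\eta^{\delta(K+1)}/\ell_0\to0$. We discard this event.

We order each cluster greedily, as in empirical interpolation \cite{BMNP04}. Suppose that $t_1,\dots,t_{i-1}$ have been chosen. For each remaining point $t_*$, put $\varrho=\min\{\ell_0,|t_*-t_1|,\dots,|t_*-t_{i-1}|\}$ and form the two functions
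\[
\ell_0^s\,\omega\Big(\frac{6(t-t_*)}{\ell_0}\Big)\prod_{l<i}\frac{t-t_l}{\ell_0},
\qquad\varrho^s\,\omega\Big(\frac{6(t-t_*)}{\varrho}\Big).
\]
They vanish at $t_1,\dots,t_{i-1}$, are supported within $\ell_0/3$ of the cluster, and have $\|\cdot\|_s\le C$. Among all these functions $\phi$ and all remaining points $t$, choose a pair $(\phi_i,t_i)$ that maximizes $|\phi(t)|$, with a fixed rule for ties. Then $\tau_i=|\phi_i(t_i)|$ satisfies
\begin{equation}\label{tau}
\tau_i\ge\ell_0^s\prod_{l<i}\frac{|t_i-t_l|}{\ell_0},\qquad
\tau_i\ge\min\{\ell_0,|t_i-t_1|,\dots,|t_i-t_{i-1}|\}^s.
\end{equation}

The matrix $T_{li}=\phi_i(t_l)/\phi_i(t_i)$ is lower triangular with unit diagonal and entries in $[-1,1]$. So the absolute row sums of $T^{-1}$ are at most $C_0=2^K$. Note that $T$ and the $\tau_i$ depend only on the $t$-coordinates of their own cluster. We also write $T$ for the block diagonal matrix formed from all clusters.

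For any data $v=(v_i)$, the function $b=\sum_i(T^{-1}v)_i\,\phi_i/\phi_i(t_i)$ satisfies
\begin{equation}\label{interp}
b(t_i)=v_i\ \text{ for all }i,\qquad\|b\|_s\le C\max_i|(T^{-1}v)_i|/\tau_i,
\end{equation}
because each $t$ lies in at most $K$ of the supports.

This already settles $j=1$, where $\eta=\ell_0^{s+1}$. Put $e=1-\delta/4$. By \eqref{tau},
\[
\mathbf 1_{\{\tau_i<\eta\}}\le\ell_0^{\,e}\prod_{l<i}|(t_i-t_l)/\ell_0|^{-e}.
\]
These singularities are integrable, and all points of the cluster lie within $K\ell_0$ of $t_i$. So \eqref{moment} bounds the probability that some $\tau_i<\eta$ by $C\eta^\delta\ell_0^{\,e-1}\to0$. When all $\tau_i\ge\eta$, \eqref{interp} gives $b$ with $b(t_i)=\eta u_{i,1}$ and $\|b\|_s\le C$. Take $g=\omega(2t)\omega(2|y|)(y_1-b(t))$.

\subsection{Step 2: A weighted count of clusters}
Now let $j=2$. Use the scales of Lemma \ref{scales}, and put $A=1/\max(\lambda,\sigma)\ge1$. That lemma gives
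\begin{equation}\label{A}
A\lambda\le1,\qquad A\eta\le\ell_1^{s-1},\qquad A^d=A\lambda^s/\ell_0=A\eta/\ell_1^s\le1/\ell_1.
\end{equation}
Put $r_i=\tau_i/\eta^2$ and $\bar r_i=\max(r_i,1)$. Call a point \emph{tight} if $r_i\le A$, and call a cluster \emph{active} if it contains a tight point. The weight of an active cluster is
\[
W=\prod_{i\ \rm tight}A/\bar r_i\ \ge1.
\]
These definitions make sense for any $k\le K$ distinct real numbers whose consecutive gaps are at most $\ell_0$. We claim that for every interval $I$ with $|I|\ge\ell_0$,
\begin{equation}\label{count}
(\eta^\delta/\ell_0)^k\int_{\text{active clusters meeting }I}W\,dt_1\cdots dt_k\le C\eta^{\delta/2}A^d|I|.
\end{equation}

At the cost of a constant factor, we may assume that the points are listed in the greedy order and that the first tight index $i$ is fixed. By the second bound in \eqref{tau}, the factor of $W$ belonging to an index $l>i$ (taken to be $1$ if $l$ is not tight) is at most
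\[
1+A\lambda^s+A\sum_{l'<l}\min\{1,\ \ell^s/|t_l-t_{l'}|^s\}.
\]
Its integral over $|t_l-t_i|\le K\ell_0$ is at most $C(\ell_0+A\ell)\le C\ell_0$. We integrate out $t_k,\dots,t_{i+1}$ in this order.

By the first bound in \eqref{tau}, the factor belonging to $i$ is at most
\[
Ar_i^{-e}\le A\lambda^{se}\prod_{l<i}|(t_i-t_l)/\ell_0|^{-e}.
\]
Integrating over $t_1,\dots,t_{i-1}$ and then over $t_i$, we bound the integral in \eqref{count} by $CA\lambda^{se}\ell_0^{k-1}|I|$. Since $\lambda^s\ge\eta^2$, we have $\lambda^{se}\le\lambda^s\eta^{-\delta/2}$. With \eqref{A}, this proves \eqref{count}.

A \emph{chain} is a sequence of active clusters, from left to right, each beginning within $\ell_1$ of the end of the previous one. Apply \eqref{count} to the clusters of a chain from right to left, with $|I|=\ell_1$ for all but the leftmost one and $I=[-1,1]$ for that one. Since $A^d\ell_1\le1$, for chains of $q\le K$ clusters with $k$ points in total we get
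\begin{equation}\label{chain}
(\eta^\delta/\ell_0)^k\int_{\rm chains}W_1\cdots W_q\,dt_1\cdots dt_k\le C\eta^{q\delta/2}A^d.
\end{equation}
Split the active clusters into \emph{groups} at the gaps longer than $\ell_1$. Each group is a chain. We have $W\ge1$ and $A^d\le1/\eta$. So by \eqref{moment} and \eqref{chain} with $q=K$, every group has fewer than $K$ clusters with probability $1-O(\eta)$.

\subsection{Step 3: Correction by a term linear in $y$}
Put
\[
X_i=\sum_l(T^{-1})_{il}\,u_l\in\R^{d-1},\qquad Y_i=\sum_l(T^{-1})_{il}\,u_{l,1}^2.
\]
Then $|X_i|,|Y_i|\le C_0$. Call a chain \emph{good} if there is $\mathbf a\in\R^{d-1}$ such that
\begin{equation}\label{good}
|\mathbf a|\le A,\qquad|\mathbf a\cdot X_i+Y_i|\le C_0r_i\quad\text{for all its tight points }i.
\end{equation}
We claim that, with probability tending to one, all groups are good.

Fix the $t$-coordinates of a chain of $q\le K$ clusters, and suppose that the chain is not good. In this paragraph $i$ runs over its tight points. The vector $(-Y_i)$ lies outside the compact convex set
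\[
\{(\mathbf a\cdot X_i+b_i)_i:\ |\mathbf a|\le A,\ |b_i|\le C_0r_i\}.
\]
By separation, there is $\mu$ with $\sum|\mu_i|=1$ and
\[
A\Big|\sum\mu_iX_i\Big|+C_0\sum|\mu_i|r_i<\Big|\sum\mu_iY_i\Big|\le C_0.
\]
So $|\mu_i|\le1/\bar r_i$ and $|\sum\mu_iX_i|\le C_0/A$. Some index $i_0$ has $|\mu_{i_0}|\ge K^{-2}$, and therefore $\bar r_{i_0}\le K^2$. The vector $X_{i_0}$ lies within $C/A$ of a combination $\sum_{i\ne i_0}\mu_i'X_i$ with $|\mu_i'|\le K^2/\bar r_i$. Round each $\mu'_i$ to a multiple of $1/A$. Since $\bar r_i\le A$, at most $CA/\bar r_i$ values are possible. Given the other vectors, $X_{i_0}$ is thus confined to a union of at most $C\prod_{i\ne i_0}A/\bar r_i$ balls of radius $C/A$. This union has volume at most
\[
CA^{-(d-1)}\prod_{i\ne i_0}A/\bar r_i\le CA^{-d}\,W_1\cdots W_q.
\]

Over all points of the chain, the map $(u_l)\mapsto(X_l)$ has Jacobian $1$ and bounded range. Summing over $i_0$, we see that the set of $(u_l)$ for which the chain is not good has measure at most $CA^{-d}W_1\cdots W_q$. By \eqref{moment} and \eqref{chain}, the expected number of such chains is $O(\eta^{\delta/2})$. This proves the claim.

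For each group, take its vector $\mathbf a$ from \eqref{good}. Multiply it by a cutoff with values in $[0,1]$ that equals $1$ on the convex hull of the group, vanishes at distance $\ell_1/3$ from it, and has $k$th derivative $O(\ell_1^{-k})$. The supports are disjoint. The sum $a(t)$ therefore satisfies $|a|\le A$ and $|a^{(k)}|\le CA\ell_1^{-k}$. By \eqref{A}, the derivatives of order $k\le m+1$ of
\[
\psi(t,y)=\eta\,(a(t)\cdot y)\,\omega(|y|/\ell_1)
\]
are at most $C\ell_1^{s-k}$. So $\|\psi\|_s\le C$.

Since $\eta\le\ell_1$, the function $y_1^2+\psi$ takes the value $v_i=\eta^2(u_{i,1}^2+a(t_i)\cdot u_i)$ at $(t_i,\eta u_i)$. If $i$ is tight, then $a$ is constant on its cluster, and \eqref{good} gives $|(T^{-1}v)_i|\le C_0\tau_i$. If $i$ is not tight, then $|(T^{-1}v)_i|\le2C_0A\eta^2\le2C_0\tau_i$. So \eqref{interp} gives $b$ with $b(t_i)=v_i$ and $\|b\|_s\le C$. Put
\[
g(t,y)=\omega(2t)\,\omega(2|y|)\,\big(y_1^2+\psi(t,y)-b(t)\big).
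\]
Near $y=0$ the function $\psi$ is linear in $y$, so $\partial^2_{y_1}g(0)=2$. This proves Proposition \ref{fool}. \qed

\subsection{Step 4: End of the proof of Theorem \ref{lower}(ii)}
Choose $\alpha'$ with $1/d_j<\alpha'<\alpha/(s-j)$. Put $h=n^{-\alpha'}$ and $\eta=Lh^\theta$. Let $\mathcal X$ consist of the pairs $(t/h,\,y/(h\eta))$ such that $\Phi_z(t,y)$ is a sample point in $B_{r_*}(z)$ and $|t|\le h$. Since $z$ is a cusp point, these pairs satisfy $|u|\le1$.

The sample is i.i.d.\ with bounded density, so \eqref{moment} holds with $\eta^\delta/\ell_0$ replaced by
\[
Cnh^d\eta^{d-1}\le Cn^{1-\alpha'd_j}\eta^{-\nu_j}.
\]
As $\theta>0$, the number $\eta$ is a constant times a negative power of $n$. Hence the right side is at most $\eta^\delta/\ell_0$ for some $\delta\in(0,1)$ and all large $n$.

Let $g$ be given by Proposition \ref{fool}, and let $g_h=h^sg(\cdot/h)$. Take $U=D\Phi_z(0)$ and $\chi$ as in Appendix \ref{appgeo}. Extend $g_h\circ\chi^{-1}$ by zero, and put
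\[
f(x)=c\,(g_h\circ\chi^{-1})(U^T(x-z))\ \omega(4|x-z|/r_*).
\]
For small $c$ we have $\|f\|_s\le1$. The function $f$ vanishes on the whole sample, and $f\circ\Phi_z=cg_h$ near $0$. We have $|D^jg_h(0)|\ge h^{s-j}$, while the derivatives of lower order are $O(h^{s-j+1})$. By \eqref{equiv}, $|\nabla^jf(z)|\ge ch^{s-j}\ge n^{-\alpha}$ for large $n$. The functions $f$ and $-f$ produce the same data, so every estimator errs by at least $n^{-\alpha}$ on one of them. \qed

\end{document}
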